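\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\XN}{\mathbf{X}^N}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\one}{\mathbf{1}}

\title{Adaptive and Instance-Optimal Certification of $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many autoencoders are trained so that the aggregate posterior of a known encoder matches a prior.
Estimating an $f$-divergence between the two can take a number of samples exponential in the mutual information.
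Training and validation need something weaker: an upper bound on the divergence that holds with probability $1-\delta$ for every data distribution and is small when the match is good.
We construct such a bound from pairwise overlaps of clipped encoder densities and prove that it is optimal instance by instance.
For every encoder, every $\delta\le1/20$ and every data distribution that is mapped to the prior, it is as small as any valid bound \emph{designed with knowledge of that distribution}, up to a constant factor and an additive $\log(1/\delta)/N$.
The result covers the KL, $\chi^2$, squared Hellinger and Jensen--Shannon divergences, among others, and extends to approximate matches.
At fixed accuracy the bound needs about the square root of the number of samples needed by the random mixture estimator.
Minimizing it is an optimal way to select an encoder, and it yields mutual information guarantees of up to $2\log N$ nats.
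\end{abstract}

\section{Introduction and related literature}\label{sec:intro}

A recurring requirement in representation learning is that the data, once encoded, should follow a prescribed law.
An encoder $Q_{Z|X}$ and a prior $P_Z$ are known, the data distribution $Q_X$ is seen only through a sample $\XN=(X_1,\dots,X_N)$, and the aggregate posterior $Q_Z=\int Q_{Z|x}\,dQ_X(x)$ should be close to $P_Z$.
Adversarial and Wasserstein autoencoders are built around this constraint \cite{aae,wae}.

Rubenstein, Bousquet, Djolonga, Riquelme and Tolstikhin \cite{ram} proposed to measure the mismatch $D_f(Q_Z\|P_Z)$ by the random mixture (RAM) estimator $D_f(\hat Q^N_Z\|P_Z)$, where $\hat Q^N_Z=\frac1N\sum_iQ_{Z|X_i}$.
They showed that RAM is an upper bound in expectation and converges at rates whose exponents do not depend on the dimension, although the constants may be exponential in it.
They left its use as a training loss to future work.
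No estimator avoids large constants.
With the identity encoder on $B$ symbols, estimating the distance to the uniform prior takes $\Omega(B/\log B)$ samples \cite{vv11}, and with Gaussian encoders, estimating the entropy of $Q_Z$ takes exponentially many in the dimension \cite{goldfeld}.

To enforce or verify a match, however, one does not need the value of a divergence that is large.
It suffices to have a \emph{certificate}: a statistic that rarely underestimates the divergence and is small when the match is good.
If it fails rarely enough, it remains valid after being minimized over a class of encoders.
We ask how small a certificate can be.

The closest literature concerns identity testing.
Collision statistics test uniformity on $B$ symbols with the optimal $\Theta(\sqrt B)$ samples \cite{gr,paninski}, and identity tests can tolerate small $\chi^2$ perturbations of the null \cite{adk,dkw}.
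The dependence on the confidence level is known \cite{dgpp}.
Instance-optimal rates are known for discrete distributions \cite{vv17,bw,cc}, recently at every confidence level \cite{tilt}, and kernel tests are minimax over smoothness classes \cite{bly,hagrass}.
In these works the law of the observations under the null is given, and the test is tuned to it.

In our problem that law is unknown.
One encoder maps many data distributions to the prior, and they can differ greatly in difficulty (Section~\ref{sec:examples}).
An unknown null is often expensive.
It raises the cost from $B^{1/2}$ to $B^{2/3}$ in two-sample testing \cite{cdvv} and in testing uniformity on an unknown support \cite{bc}.

{\bf Our main contribution} is to prove that for a known encoder it costs only a constant factor and a parametric term.
We give one explicit certificate $\hat U$ such that, for every data distribution and every competing certificate $U$ with the same failure probability $\delta$,
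\begin{equation}\label{eq:oracle}
\hat U\ \le\ C_f\Big(\med U+\chi^2(Q_Z\|P_Z)+\frac{\log(1/\delta)}N\Big)
\qquad\text{with probability at least }0.9 .
\end{equation}
Here $\med U$ is the median of $U$ under the true data distribution, to which $U$ may be tailored, and $C_f$ depends only on $f$.
We also determine the optimal size by an explicit formula.
Table~\ref{tab:rates} lists some consequences.
For the training question of \cite{ram}, we show that minimizing $\hat U$ is an optimal rule for selecting an encoder, while minimizing RAM can need quadratically more data.

Several ingredients have earlier sources.
Deleting the diagonal of a quadratic statistic is standard in collision and kernel tests \cite{gr,gretton}.
Dense and sparse random alternatives appear in \cite{ingster,vv17,cc}, and we adapt them to overlapping encoder densities.
Our concentration argument uses the sine-Gordon representation from statistical mechanics \cite{frohlich} and the Maurey--Pisier inequality \cite{pisier}.

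Section~\ref{sec:theory} defines the certificate and states the main results.
Section~\ref{sec:examples} works through examples, Section~\ref{sec:apps} gives applications, and Section~\ref{sec:conclusion} concludes.
Full proofs are in the appendix.

\section{Clipped overlap certificate and optimality results}\label{sec:theory}

Let $\X$ and $\Z$ be Borel subsets of Euclidean spaces, possibly finite.
We assume that $Q_{Z|x}\ll P_Z$ for all $x$, with jointly measurable densities, and write
\[
u_x(z)=\frac{q(z|x)}{p(z)}-1,\qquad \chi^2=\chi^2(Q_Z\|P_Z).
\]
Norms and inner products of functions of $z$ are those of $L_2(P_Z)$.
We call $Q_X$ \emph{matched} if $Q_Z=P_Z$.

\begin{definition}[Certificate]
Fix the encoder and the prior.
A possibly randomized statistic $U(\XN)\in[0,\infty]$ is a \emph{$\delta$-certificate} if $\Prob\big(D_f(Q_Z\|P_Z)\le U\big)\ge1-\delta$ for every data distribution $Q_X$.
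\end{definition}

Recall that $D_f(Q_Z\|P_Z)=\int f(q/p)\,dP_Z$, and normalize $f$ so that $f(1)=f'(1)=0$.
We assume that on $[-1,\infty)$ the function $f(1+t)$ is within constant factors of one of
\[
\Phi(t)=\frac{t^2}{1+|t|},\qquad \Phi(t)=|t|\log(1+|t|),\qquad \Phi(t)=t^2 .
\]
In the first case we say that the divergence is \emph{bounded}.
The three cases cover every divergence treated in \cite{ram} except total variation (Appendix~\ref{app:f}).
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $f$.

Throughout, $0<\delta\le1/20$, the sample size $N$ is even and at least $2\log(1/\delta)$, and
\[
L=\log(1/\delta),\qquad h=\frac LN,\qquad \omega=\sup_x\int\Phi(hu_x)\,dP_Z,\qquad s_0=h+\omega .
\]
The number $\omega$ measures the effect of an outlier of mass $h$, which the sample could miss entirely.
For bounded divergences $\omega\le2h$.
If $\omega=\infty$, both $\hat U$ and $\Lambda$ below are defined to be infinite.

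\subsection{Construction and guarantees}

For $s\ge s_0$, put $\tau=N^2s/L$ and clip each $u_x$ at its own level, so that its squared norm is at most $\tau$:
\[
K_x=\sup\{K\ge0:\|\min(u_x,K)\|^2\le\tau\},\qquad a_x=\min(u_x,K_x).
\]
Define the \emph{overlap} of two inputs and the \emph{tail} of one input by
\[
k_s(x,y)=\langle a_x,a_y\rangle,\qquad
t_s(x)=K_x\int_{\{u_x>K_x\}}\Phi(u_x/K_x)\,dP_Z ,
\]
with $t_s(x)=0$ if $K_x=\infty$.
Neither depends on $Q_X$.

Split the sample into two halves.
Let $\hat s$ be the smallest $s\in\{s_0,2s_0,4s_0,\dots\}$ for which the average of $t_s$ over the first half is at most $s$.
It exists because $t_s\le\omega/h$ (Lemma~\ref{lem:clip}).
On the second half, let $\hat T$ be the average of $t_{\hat s}(X_i)$, and let $\hat k$ and $\hat\sigma^2$ be the averages of $k_{\hat s}(X_i,X_j)$ and $k_{\hat s}(X_i,X_j)^2$ over pairs $i\ne j$.
The {\bf clipped overlap certificate} is
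\begin{equation}\label{eq:cert}
\hat U=A\Big(|\hat k|+\frac{\sqrt L}N\,\hat\sigma+\hat T+\hat s\Big).
\end{equation}
Without clipping, $\hat k$ is the RAM estimator of $\chi^2$ with its diagonal terms removed.

\begin{theorem}[Validity]\label{thm:valid}
There is a constant $A$, depending only on $f$, such that $\hat U$ is a $\delta$-certificate for every encoder and prior.
\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:valid})]
General deviation bounds for $\hat k$ contain a term $L^2\tau/N^2$ \cite{glz}, which is too large.
We show that the lower tail of a positive semidefinite kernel needs only $L\tau/N^2$.
Our bound also involves an operator norm, which can be huge when the match is poor.
Since densities are nonnegative, we can compare $k_s$ with a kernel that is damped where $q/p$ is large, has a small operator norm, and still controls $D_f$.
\end{proof}

We fix this $A$.
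For independent $X,X'\sim Q_X$, define
\begin{equation}\label{eq:rate}
T(s)=\E\,t_s(X),\qquad V(s)=\frac{\sqrt L}N\big(\E\,k_s(X,X')^2\big)^{1/2},\qquad
\Lambda=\inf_{s\ge s_0}\{s+T(s)+V(s)\}.
\end{equation}

\begin{theorem}[Size]\label{thm:size}
For every $Q_X$, with probability at least $0.9$ we have $\hat U\lesssim\Lambda+\chi^2$.
\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:size})]
Monotonicity of $t_s$ in $s$ gives $\hat s+T(\hat s)\lesssim\Lambda$ without a union bound over $s$.
The change in $V$ between two clipping levels is controlled by $s$, $T$ and $\chi^2$.
\end{proof}

\subsection{Lower bound and comparison with RAM}

Write $\med U=\inf\{t:\Prob(U\le t)\ge1/2\}$, computed under $Q_X$.

\begin{theorem}[Lower bound at every instance]\label{thm:lower}
For every encoder, prior and $Q_X$, every $\delta$-certificate $U$ satisfies
$\Lambda\lesssim\med U+\chi^2+h$.
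\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:lower})]
We perturb $Q_X$ in three ways that a sample cannot exclude at level $\delta$.
Adding an outlier accounts for $\omega$.
Collapsing part of $Q_X$ onto random atoms of mass $1/K_x$ accounts for $T$.
Multiplying $Q_X$ by a bounded random field built from $k_s$ accounts for $V$.
\end{proof}

Theorems~\ref{thm:valid}--\ref{thm:lower} together give the main result.

\begin{corollary}[Adaptive instance optimality]\label{cor:main}
The statistic $\hat U$ is a $\delta$-certificate, and \eqref{eq:oracle} holds for every $Q_X$ and every $\delta$-certificate $U$.
At every matched $Q_X$,
\[
\med\hat U\ \asymp\ \Lambda\ \asymp\ \frac LN+\inf_U\med U ,
\]
where the infimum is over all $\delta$-certificates.
\end{corollary}

At a matched $Q_X$, the bias of RAM with $M$ samples is $R(M)=\E\,D_f(\hat Q_Z^M\|P_Z)$.
The next theorem says that $N$ samples certify roughly what RAM reaches with $N^2/L$.

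\begin{theorem}[Square-root law]\label{thm:sqrt}
At every matched $Q_X$,
\[
R\big(\lceil N^2/L\rceil\big)\ \lesssim\ \Lambda\ \lesssim\ s_0+\inf_{M\ge1}\Big\{R(M)+\frac{LM}{N^2}\Big\}.
\]
\end{theorem}
\begin{proof}[Proof sketch (full proof in Appendix~\ref{app:sqrt})]
We show that
\begin{equation}\label{eq:bias}
R(M)\asymp M\,\E\int\Phi(u_X/M)\,dP_Z ,
\end{equation}
and compare clipping at $K_x$ with clipping at $M$.
\end{proof}

\begin{table}[t]
\caption{Order of the sample size that suffices to reach a value $O(\varepsilon)$, for a bounded divergence and a matched $Q_X$. In the last row $\varepsilon$ and $\delta$ are fixed and $I$ is the mutual information.}
\label{tab:rates}
\centering
\begin{tabular}{lcc}
\toprule
Encoder & RAM, in expectation & Certificate $\hat U$\\
\midrule
Arbitrary & $M$ with $R(M)\le\varepsilon$ & $\sqrt{LM/\varepsilon}+L/\varepsilon$\\
$\chi^2(Q_{Z|x}\|P_Z)\le B$ for all $x$ & $B/\varepsilon$ & $(\sqrt{LB}+L)/\varepsilon$\\
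Gaussian, dimension $\to\infty$ & $e^{(1+o(1))I}$ & $e^{(1/2+o(1))I}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Discussion: scope and limitations}

We make no smoothness or moment assumptions, and the constants do not depend on the dimension.
Every certificate has median at least $D_f(Q_Z\|P_Z)$.
Hence \eqref{eq:oracle} also gives optimality at unmatched distributions whenever $\chi^2$ is comparable to $D_f$, for instance when $q\le2p$.

The $\chi^2$ term cannot be dropped from \eqref{eq:oracle}.
Consider the squared Hellinger distance and the identity encoder on $B$ symbols with uniform prior.
For fixed $\delta$, the identity test of \cite{dkw} gives at each $Q_X$ a tailored certificate of size $O(D_f+\sqrt B/N)$.
One certificate matching all of these would separate nearly uniform distributions from distant ones with $O(\sqrt B)$ samples, contradicting \cite{vv11}.

We have not optimized $A$, and we treat integrals of known densities over $\Z$ as exactly computable, as RAM does.
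The Hellinger certificate gives one for total variation, but we do not claim that the latter is instance-optimal.

\section{Worked examples}\label{sec:examples}

We evaluate the rates analytically and report no experiments.
In this section the divergence is bounded, except that \eqref{eq:B} holds for all three choices of $\Phi$.

\textbf{Encoders with bounded $\chi^2$.}
Suppose that $\|u_x\|^2\le B$ for all $x$, which is the hypothesis of the tail bounds in \cite{ram}, and that $Q_X$ is matched.
At $s=s_0+LB/N^2$ nothing is clipped.
The operator $\E\,u_X\otimes u_X$ has trace at most $B$ and, by \eqref{eq:norms} below, norm at most $4$.
Thus $\E k_s^2\le4B$ and
\begin{equation}\label{eq:B}
\Lambda\le s_0+\frac{LB}{N^2}+\frac{2\sqrt{LB}}N .
\end{equation}

\textbf{One encoder with two different rates.}
Let $P_Z$ be uniform on $n\ge B^2$ points, where $B\ge2$ divides $n$.
An input $x$ is a subset of size $n/B$, and $Q_{Z|x}$ is uniform on $x$.
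Then $\|u_x\|^2=B-1$, and $T(s)\ge1/4$ whenever $\tau<B-1$.
If $Q_X$ is uniform on the blocks of a partition, the unclipped kernel has $\E k^2=B-1$.
If $Q_X$ is uniform on all subsets of that size, it has $\E k^2=(B-1)^2/(n-1)\le1$.
Both distributions are matched, and for $N\ge\sqrt{LB}$ their rates are, respectively,
\[
\Lambda\asymp\frac{\sqrt{LB}}N+\frac LN
\qquad\text{and}\qquad
\Lambda\asymp\frac{LB}{N^2}+\frac LN .
\]
The certificate attains each rate without being told which applies.
By \eqref{eq:bias}, RAM has bias of order $B/(B+N)$ in both cases.

\textbf{Gaussian encoders.}
Let $P_Z=Q_X=\mathcal N(0,I_d)$ and $Q_{Z|x}=\mathcal N(\varrho x,(1-\varrho^2)I_d)$, with $\varrho\in(0,1)$ and $\delta$ fixed and $d\to\infty$.
The mutual information is $I=-\frac d2\log(1-\varrho^2)$.
The right side of \eqref{eq:bias} equals $\E[r/(M+r)]+O(1/M)$, where $r=q(Z|X)/p(Z)$ under the joint law of $(X,Z)$.
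By the law of large numbers, $(\log r)/I\to1$ in probability.
Fix $\gamma\in(0,1/2)$.
Theorem~\ref{thm:sqrt} gives $\Lambda\to0$ when $N\sim e^{(1/2+\gamma)I}$.
Together with Theorem~\ref{thm:lower}, it shows that the median of every certificate stays away from zero when $N\sim e^{(1/2-\gamma)I}$.
The threshold for RAM is $e^I$, as in channel resolvability \cite{hv}.

\section{Applications: learning encoders and bounding mutual information}\label{sec:apps}

\paragraph{Learning a matched encoder.}
RAM can be a poor loss, because its bias penalizes informative encoders.
Take uniform data and prior on $B$ symbols, and $N\le B/2$.
The identity encoder matches exactly, but its RAM value is at least $f(0)/2$.
RAM therefore prefers any encoder that ignores its input and has divergence below $f(0)/2$.
In contrast, minimizing $\hat U$ is optimal, and the minimum certifies the chosen encoder without held-out data.

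\begin{theorem}[Encoder selection]\label{thm:select}
Let $m\ge20$ and $\delta=1/(20m)$.
\begin{enumerate}
\item[(a)] Given $m$ encoders, compute their certificates $\hat U_\theta$ on the same sample, and let $\hat\theta$ minimize $\hat U_\theta$.
With probability at least $0.85$,
\[
D_f(Q_Z^{\hat\theta}\|P_Z)\le\hat U_{\hat\theta}\lesssim\min_\theta\big\{\Lambda_\theta+\chi^2(Q^\theta_Z\|P_Z)\big\}.
\]
\item[(b)] Take any encoder and any matched $Q_X$, with rate $\Lambda<\infty$.
Consider the $m$ encoders on $\X^m$ that apply it to one coordinate each.
For every selection rule there is a product data distribution, one of whose factors is $Q_X$, under which the selected encoder has divergence at least $c\Lambda-h$ with probability at least $1/2$.
Here $c>0$ depends only on $f$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:select}.
Suppose, for example, that the divergence is bounded and that the class contains a matched encoder with $\|u_x\|^2\le B$.
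By \eqref{eq:B}, an encoder with divergence at most $\varepsilon$ is found from $O\big((\sqrt{B\log m}+\log m)/\varepsilon\big)$ samples.
At fixed accuracy, and when $\log m\ll B/\log^2B$, this is fewer than can be needed to estimate the divergence of a single encoder.

\paragraph{Mutual information.}
The lower bound on $I(X,Z)$ associated with RAM never exceeds $\log N$ \cite{poole}.
Suppose that $q(z|x)\le Bp(z)$ with $B\ge2$.
We have $I(X,Z)=\E\,\KL(Q_{Z|X}\|P_Z)-\KL(Q_Z\|P_Z)$.
Hoeffding's inequality and Theorem~\ref{thm:valid} for the KL divergence therefore give, with probability at least $1-2\delta$ under every $Q_X$,
\[
I(X,Z)\ \ge\ \frac1N\sum_{i=1}^N\KL(Q_{Z|X_i}\|P_Z)-\sqrt{h/2}\,\log B-\hat U .
\]
Here $\omega\le2h\log(1+B)$.
For fixed $\delta$, matched $Q_X$ and $B\le N^2$, Theorem~\ref{thm:size} and \eqref{eq:B} show that the gap is $O(1)$ with probability at least $0.85$.
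Since $I(X,Z)$ can equal $\log B$, the bound reaches $2\log N-O(1)$.
This is the ceiling that McAllester and Stratos \cite{ms} established for distribution-free lower bounds.

\section{Conclusion}\label{sec:conclusion}

We determined how small a valid upper bound on $D_f(Q_Z\|P_Z)$ can be at any matched data distribution, up to constants and a parametric term.
One statistic attains this size at all such distributions, and minimizing it is an optimal rule for selecting an encoder.
It remains open whether total variation admits the same adaptivity, and how many Monte-Carlo draws are needed to evaluate the certificate without losing its optimality.

\begin{thebibliography}{99}\small
\bibitem{adk} J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. NeurIPS, 2015.
\bibitem{bw} S. Balakrishnan, L. Wasserman. Hypothesis testing for densities and high-dimensional multinomials: sharp local minimax rates. arXiv:1706.10003.
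\bibitem{bly} K. Balasubramanian, T. Li, M. Yuan. On the optimality of kernel-embedding based goodness-of-fit tests. arXiv:1709.08148.
\bibitem{bc} T. Batu, C. Canonne. Generalized uniformity testing. FOCS, 2017.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{cdvv} S.-O. Chan, I. Diakonikolas, G. Valiant, P. Valiant. Optimal algorithms for testing closeness of discrete distributions. SODA, 2014.
\bibitem{cc} J. Chhor, A. Carpentier. Sharp local minimax rates for goodness-of-fit testing in multivariate binomial and Poisson families and in multinomials. arXiv:2012.13766.
\bibitem{dkw} C. Daskalakis, G. Kamath, J. Wright. Which distribution distances are sublinearly testable? SODA, 2018.
\bibitem{dgpp} I. Diakonikolas, T. Gouleakis, J. Peebles, E. Price. Sample-optimal identity testing with high probability. ICALP, 2018.
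\bibitem{frohlich} J. Fr\"ohlich. Classical and quantum statistical mechanics in one and two dimensions: two-component Yukawa and Coulomb systems. \emph{Comm. Math. Phys.}, 1976.
\bibitem{glz} E. Gin\'e, R. Lata{\l}a, J. Zinn. Exponential and moment inequalities for U-statistics. \emph{High Dimensional Probability II}, 2000.
\bibitem{goldfeld} Z. Goldfeld, K. Greenewald, J. Niles-Weed, Y. Polyanskiy. Convergence of smoothed empirical measures with applications to entropy estimation. arXiv:1905.13576.
\bibitem{gr} O. Goldreich, D. Ron. On testing expansion in bounded-degree graphs. ECCC TR00-020, 2000.
\bibitem{gretton} A. Gretton, K. Borgwardt, M. Rasch, B. Sch\"olkopf, A. Smola. A kernel two-sample test. \emph{JMLR}, 2012.
\bibitem{hagrass} O. Hagrass, B. Sriperumbudur, B. Li. Spectral regularized kernel goodness-of-fit tests. arXiv:2308.04561.
\bibitem{hv} T. S. Han, S. Verd\'u. Approximation theory of output statistics. \emph{IEEE Trans. Inf. Theory}, 1993.
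\bibitem{hj} J. Hoffmann-J{\o}rgensen. Sums of independent Banach space valued random variables. \emph{Studia Math.}, 1974.
\bibitem{ingster} Yu. Ingster, I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, 2003.
\bibitem{lp} G. Last, M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{aae} A. Makhzani, J. Shlens, N. Jaitly, I. Goodfellow, B. Frey. Adversarial autoencoders. arXiv:1511.05644.
\bibitem{ms} D. McAllester, K. Stratos. Formal limitations on the measurement of mutual information. AISTATS, 2020.
\bibitem{paninski} L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inf. Theory}, 2008.
\bibitem{pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. Lecture Notes in Mathematics 1206, 1986.
\bibitem{poole} B. Poole, S. Ozair, A. van den Oord, A. Alemi, G. Tucker. On variational bounds of mutual information. ICML, 2019.
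\bibitem{ram} P. Rubenstein, O. Bousquet, J. Djolonga, C. Riquelme, I. Tolstikhin. Practical and consistent estimation of $f$-divergences. NeurIPS, 2019.
\bibitem{tilt} Tilt and hide: instance-optimal identity testing at every distance and confidence level. arXiv:2612.38951, 2026.
\bibitem{wae} I. Tolstikhin, O. Bousquet, S. Gelly, B. Sch\"olkopf. Wasserstein auto-encoders. ICLR, 2018.
\bibitem{vv11} G. Valiant, P. Valiant. Estimating the unseen: an $n/\log n$-sample estimator for entropy and support size, shown optimal via new CLTs. STOC, 2011.
\bibitem{vv17} G. Valiant, P. Valiant. An automatic inequality prover and instance optimal identity testing. \emph{SIAM J. Comput.}, 2017.
\end{thebibliography}

\appendix

\section{The comparison functions $\Phi$}\label{app:f}

Write $\Phi(t)=tg(t)$.
Then $g$ is odd and $g'(t)=(1+|t|)^{-\kappa}$, with $\kappa$ as follows.
\begin{center}
\begin{tabular}{lcc}
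\toprule
Divergence & $\Phi(t)$ & $\kappa$\\
\midrule
$\mathrm H^2$, JS, $D_{f_\beta}$ with $0<\beta<\infty$, $D_{f_\alpha}$ with $|\alpha|<1$ & $t^2/(1+|t|)$ & $2$\\
KL & $|t|\log(1+|t|)$ & $1$\\
$\chi^2$ & $t^2$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
The first row uses the notation of \cite{ram}.
It applies to every $f$ with $0<f''(1)<\infty$, $f(0)<\infty$ and linear growth.

Each $\Phi$ is even and convex, and $\Phi(t)/t^2$ is nonincreasing for $t>0$.
Consequently
\begin{equation}\label{eq:phi}
\frac{t^2}{1+|t|}\le\Phi(t)\le t^2,\qquad \Phi(\lambda t)\le\max(\lambda,\lambda^2)\Phi(t)\quad(\lambda\ge0).
\end{equation}
Also $\sqrt\Phi$ is subadditive, so $|v|_\Phi=(\int\Phi(v)\,dP_Z)^{1/2}$ satisfies the triangle inequality.
For real $t,y$ and $0<\epsilon\le1$,
\begin{align}
|yg(t)|&\le\epsilon\Phi(t)+\Phi(y)/\epsilon,\label{eq:young}\\
(1+|t|)^{-2}\Phi(y)&\le y\big(g(t+y)-g(t)\big)\le2\Phi(y).\label{eq:incr}
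\end{align}
For \eqref{eq:young}, distinguish whether $|y|\le\epsilon|t|$.
The lower bound in \eqref{eq:incr} follows from $g'(t+r)\ge(1+|t|)^{-2}g'(r)$.
The upper bound holds because, among intervals of a given length, the centred one maximizes the integral of $g'$.

\section{Proofs}

We write $Q=Q_X$, $\bar u=\E u_X$ and $D=D(Q)=|\bar u|_\Phi^2$.
Since $D\asymp D_f(Q_Z\|P_Z)$, it suffices to prove all statements with $D$ in place of $D_f$.
From now on all constants are absolute, and integrals of functions of $z$ are against $P_Z$.
We use freely that $\chi^2=\|\bar u\|^2$ and
\[
u_x\ge-1,\quad \int(u_x)_+\le1,\quad \int|u_x|\le2,\quad \E(u_X)_+\le1+\bar u,\quad \E|u_X|\le2+\bar u .
\]

\subsection{Properties of clipping}

For a bounded family $d=(d_x)$ in a Hilbert space, let $C_d=\E\,d_X\otimes d_X$.
Then
\[
\|C_d\|_\HS^2=\E\langle d_X,d_{X'}\rangle^2,\qquad
\|C_d\|_\op=\sup_{\E v(X)^2=1}\|\E[v(X)d_X]\|^2 .
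\]
The quantity $\|C_d\|_\HS^{1/2}$ is the Schatten $4$-norm of the map $v\mapsto\E[v(X)d_X]$, so it is subadditive in $d$.
For families in $L_2(P_Z)$,
\begin{equation}\label{eq:norms}
\|C_d\|_\HS^2\le\sup_x\|d_x\|^2\int(\E|d_X|)^2,\qquad
\|C_d\|_\op\le\sup_x\int|d_x|\,\E|d_X| .
\end{equation}
The first bound uses $\langle d_x,d_y\rangle^2\le\sup_{x'}\|d_{x'}\|^2\,\langle|d_x|,|d_y|\rangle$.
The second uses $(\E[vd_X])^2\le\E[v^2|d_X|]\,\E|d_X|$ at each $z$.

Let $\Psi_x(K)=K\int\Phi(u_x/K)=\int u_xg(u_x/K)$, which is nonincreasing in $K$.
By \eqref{eq:phi}, for $K\ge1$,
\begin{equation}\label{eq:psi}
\Psi_x(K)\ge\frac{\|\min(u_x,K)\|^2}{2K},\qquad \Psi_x(K)\ge\frac12\int_{\{u_x>K\}}u_x .
\end{equation}
Define two functions of $z$ by
\[
b=\E(u_X-a_X),\qquad \bar t=\E\big[u_X\,g(u_X/K_X)\one\{u_X>K_X\}\big],
\]
so that $\int\bar t=T(s)$.

\begin{lemma}\label{lem:clip}
Let $s_0\le s\le s'<\infty$.
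\begin{enumerate}
\item[(a)] $K_x\ge1/h$. Moreover $\|a_x\|^2\le\tau$, with equality if $K_x<\infty$. If $\kappa=0$, then $K_x=\infty$.
\item[(b)] $t_{s'}(x)\le t_s(x)\le\omega/h$.
\item[(c)] $\|b\|^2\le4T(s)+4\chi^2$.
\item[(d)] $\big|\sqrt{V(s')}-\sqrt{V(s)}\big|^4\le4s'\,(T(s)+\chi^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:psi}, $\|\min(u_x,1/h)\|^2\le2\omega/h^2\le Ls/h^2=\tau$.
The norm of $\min(u_x,K)$ is continuous and nondecreasing in $K\ge0$.
If $\kappa=0$, then $\|u_x\|^2\le\omega/h^2\le\tau$.

(b) The level $K_x$ is nondecreasing in $s$, and $t_s(x)\le\Psi_x(1/h)\le\omega/h$.

(c) We have $0\le b\le1+\bar u$, and $b\le2\bar t$ because $g(1)\ge1/2$.
Thus $b^2\le4\bar t$ where $\bar u\le1$, and $b^2\le4\bar u^2$ elsewhere.

(d) Let $d_x\ge0$ be the difference between the clipped functions at $s'$ and at $s$.
Then $\|d_x\|^2\le N^2s'/L$ and $\E d_X\le b$.
Apply subadditivity, \eqref{eq:norms} and (c).
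\end{proof}

\subsection{Two concentration lemmas}

Below, $\xi,\xi',\xi''$ are independent standard Gaussian vectors.
The Maurey--Pisier inequality \cite{pisier} states that
$\E e^{F(\xi)-\E F}\le\E e^{\frac\pi2\langle\nabla F(\xi),\xi'\rangle}$
for every continuously differentiable, integrable $F$.

\begin{lemma}\label{lem:gauss}
Let $F$ be even and twice continuously differentiable.
Suppose that $-M\preceq\nabla^2F\preceq M$ everywhere, for a fixed matrix $M$ with $\|M\|_\op\le1/4$.
Then $\E e^{F(\xi)-\E F}\le\exp(7\|M\|_\HS^2)$.
\end{lemma}
\begin{proof}
Since $\nabla F$ is odd, it has mean zero, and we can apply the Maurey--Pisier inequality a second time conditionally on $\xi'$.
With $H=\frac{\pi^2}4\nabla^2F(\xi)$ this gives
\[
\E e^{F-\E F}\le\E e^{\langle H\xi',\xi''\rangle}=\E\det(I-H^2)^{-1/2}.
\]
In an eigenbasis of $\nabla^2F(\xi)$, each eigenvalue is bounded in absolute value by the corresponding diagonal entry of $M$.
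Hence $\|H\|_\op^2\le1/2$ and $\|H\|_\HS^2\le7\|M\|_\HS^2$.
Now use $(1-y)^{-1/2}\le e^y$ on $[0,1/2]$.
\end{proof}

\begin{lemma}[Lower tail of a positive semidefinite U-statistic]\label{lem:ustat}
Let $(d_x)$ lie in a separable Hilbert space, with $\|d_x\|^2\le\tau$ and $\langle d_x,d_y\rangle\ge-c$ for some $c\ge0$.
Put $\mu=\|\E d_X\|^2$, $\sigma=\|C_d\|_\HS$ and $\beta=\|C_d\|_\op$.
Let $\hat\mu$ be the average of $\langle d_{X_i},d_{X_j}\rangle$ over pairs $i\ne j$ from $n\ge2$ independent samples.
For every $\ell>0$, with probability at least $1-2e^{-\ell}$,
\[
\mu\le2\hat\mu+C\Big(\frac{\sqrt\ell\,\sigma}n+\frac{\ell(\beta+c)}n+\frac{\ell\tau}{n^2}\Big).
\]
\end{lemma}
\begin{proof}
Assume $\beta>0$, since otherwise the claim is trivial.
Let $Y_i=\langle d_{X_i},\E d_X\rangle$ and $d^0_x=d_x-\E d_X$.
Then $\hat\mu=2\bar Y-\mu+\hat\mu^0$, where $\hat\mu^0$ is the pair average for $d^0$.

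We have $Y_i\ge-c$, $\E Y_i=\mu$ and $\E Y_i^2\le\beta\mu$.
Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, the choice $\lambda=1/(c+4\beta)$ gives $\E e^{-\lambda Y_i}\le e^{-3\lambda\mu/4}$.
Hence $\bar Y\ge\frac34\mu-\ell(c+4\beta)/n$ with probability at least $1-e^{-\ell}$.

For the remaining term we claim that
\begin{equation}\label{eq:mgf}
\E\exp\Big(-\lambda\sum_{i<j}\langle d^0_{X_i},d^0_{X_j}\rangle\Big)\le e^{53n^2\lambda^2\sigma^2}
\qquad\text{for }0\le\lambda\le\frac1{11(\tau+n\beta)} .
\end{equation}
By projection and dominated convergence we may work in finite dimension.
Note that $\lambda\|d_x^0\|^2\le1$ and $C_{d^0}\preceq C_d$.
Set
\[
\zeta(\xi)=\E_X\exp\big(\mathrm i\sqrt\lambda\,\langle d_X^0,\xi\rangle+\lambda\|d_X^0\|^2/2\big).
\]
By the formula for the Gaussian characteristic function, the left side of \eqref{eq:mgf} equals $\E\zeta(\xi)^n$.
It is therefore at most $\E e^{F(\xi)}$, where $F=\frac n2(|\zeta|^2-1)$.
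Now
\[
|\zeta(\xi)|^2=\E_{X,X'}\Big[e^{\lambda(\|d^0_X\|^2+\|d^0_{X'}\|^2)/2}\cos\big(\sqrt\lambda\,\langle d^0_X-d^0_{X'},\xi\rangle\big)\Big].
\]
So $F$ is even and $\pm\nabla^2F\preceq e\,n\lambda\,C_{d^0}$, a matrix of norm at most $1/4$.
Moreover,
\[
\E F=\tfrac n2\big(\E e^{\lambda\langle d^0_X,d^0_{X'}\rangle}-1\big)\le\tfrac n2\lambda^2\sigma^2,
\]
because the exponent has mean zero and absolute value at most $1$.
Lemma~\ref{lem:gauss} gives \eqref{eq:mgf}.
By Chernoff's bound, $-\hat\mu^0\lesssim\sqrt\ell\,\sigma/n+\ell(\tau+n\beta)/n^2$ with probability at least $1-e^{-\ell}$.
Combining the two events proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:valid}}\label{app:valid}

We may assume $\omega<\infty$.
Then $D\le\omega/h^2<\infty$ by convexity and \eqref{eq:phi}.
Condition on the first half of the sample, so that $s=\hat s$ is fixed, and write $T=T(s)$.

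\paragraph{A damped kernel.}
Define $\gamma(z)\in(0,1]$ by $\gamma^2=\min\{1,256\,g(\bar u)/\bar u\}$ where $\bar u>0$, and $\gamma=1$ elsewhere.
Put
\[
d_x=\min(\gamma u_x,K_x),\quad \bar d=\E d_X,\quad \mu=\|\bar d\|^2,\quad
r_x=\int_{\{\gamma<1\}}(u_x)_+\in[0,1].
\]
The functions $d_x$ and $a_x$ have the same sign, and $|d_x|\le|a_x|$.
Where $u_xu_y\ge0$, we have $0\le d_xd_y\le a_xa_y$.
Elsewhere both products lie in $[-(u_x)_+-(u_y)_+,\,0]$.
They agree where $\gamma=1$.
Hence
\begin{equation}\label{eq:compare}
-2\le\langle d_x,d_y\rangle\le k_s(x,y)+r_x+r_y,\qquad |\langle d_x,d_y\rangle|\le|k_s(x,y)|+2 .
\end{equation}

\paragraph{Its mean controls the divergence.}
Where $\bar u\le0$ we have $\bar d\le\bar u$, so $\Phi(\bar u)\le\bar d^{\,2}$.
Where $\bar u>0$ there are two cases.

If $\bar d\ge\gamma\bar u/2$, then $\bar d^{\,2}\ge\frac14\min\{\bar u^2,256\,\Phi(\bar u)\}\ge\Phi(\bar u)/4$.
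If in addition $\gamma<1$, then $\bar u>1$ and $\bar d^{\,2}\ge64\,\Phi(\bar u)\ge32\,\bar u$.

Otherwise $\E(\gamma u_X-K_X)_+>\gamma\bar u/2$, so $\E[u_X\one\{u_X>K_X/\gamma\}]\ge\bar u/2$.
Therefore $\bar t\ge\frac12\bar u\,g(1/\gamma)\ge\bar u/4$.
By Lemma~\ref{lem:clip}(a), this case does not occur for $\kappa=0$.
For $\kappa=2$ we have $g(1/\gamma)\ge1/2\ge g(\bar u)/2$.
For $\kappa=1$ we have $1/\gamma^2=\max\{1,\bar u/(256\log(1+\bar u))\}$, so again $g(1/\gamma)\gtrsim g(\bar u)$.
Thus $\bar t\gtrsim\Phi(\bar u)$.

Integrating, and using $\E(u_X)_+\le2\bar u$ on $\{\gamma<1\}$, we obtain
\begin{equation}\label{eq:mean}
D\lesssim\mu+T,\qquad \E r_X\le\mu/16+8T .
\end{equation}

\paragraph{Its operator norm is small.}
Let $\beta=\|C_d\|_\op$.
We have $|d_x|\le\gamma|u_x|$ and $\gamma^2(2+\bar u)\le2+256|g(\bar u)|$.
By \eqref{eq:norms} and \eqref{eq:young}, for every $0<\epsilon\le1$,
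\begin{equation}\label{eq:beta}
h\beta\le4h+256\sup_x\int|hu_x\,g(\bar u)|\le4h+256(\epsilon D+\omega/\epsilon).
\end{equation}

\paragraph{Concentration.}
Take $n=N/2$ and $\ell=L+\log6\le2L$.
Let $W=\sqrt L\,\|C_d\|_\HS/N$, and recall that $L\tau/N^2=s\ge h+\omega$.
Lemma~\ref{lem:ustat} with $c=2$, together with \eqref{eq:compare}, gives
\begin{equation}\label{eq:c1}
\mu\le2\hat k+4\hat r+C(W+h\beta+s),
\end{equation}
where $\hat r$ is the average of $r_{X_i}$ over the second half.

Next apply Lemma~\ref{lem:ustat} to the vectors $d_x\otimes d_x$, with $c=0$.
Their kernel $\langle d_x,d_y\rangle^2$ has mean $\|C_d\|_\HS^2$, diagonal at most $\tau^2$, and $L_2$ norm at most $\tau\|C_d\|_\HS$.
By the Schur test, its operator norm is at most $\sup_x\E\langle d_x,d_X\rangle^2\le\tau\beta$.
Multiplying the resulting inequality by $L/N^2$ and using \eqref{eq:compare} gives
$W^2\lesssim L(\hat\sigma+2)^2/N^2+sW+sh\beta+s^2$.
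Hence
\begin{equation}\label{eq:c2}
W\lesssim\sqrt L\,\hat\sigma/N+h\beta+s .
\end{equation}
Finally, Bernstein's inequality \cite{blm} for $r_X\in[0,1]$ and $t_s(X)\in[0,\omega/h]$ gives
\begin{equation}\label{eq:c3}
\hat r\le2\E r_X+Ch,\qquad T\le2\hat T+C\omega .
\end{equation}
Inequalities \eqref{eq:c1}--\eqref{eq:c3} hold together with probability at least $1-6e^{-\ell}=1-\delta$.

On this event, \eqref{eq:mean} gives $4\hat r\le\mu/2+64T+Ch$, and the term $\mu/2$ can be absorbed in \eqref{eq:c1}.
Therefore
\[
D\lesssim\mu+T\lesssim|\hat k|+\sqrt L\,\hat\sigma/N+\hat T+s+h\beta .
\]
Insert \eqref{eq:beta} with a sufficiently small absolute $\epsilon$, and absorb the multiple of $D$ on the left. \qed

\subsection{Proof of Theorem~\ref{thm:size}}\label{app:size}

Assume $\Lambda+\chi^2<\infty$.
Choose $s_*\ge s_0$ with $\lambda:=s_*+T(s_*)+V(s_*)\le2\Lambda$.
Let $\hat T_1(s)$ be the average of $t_s$ over the first half.

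By Markov's inequality, $\hat T_1(s_*)\le50\lambda$ with probability at least $0.98$.
In that case any grid point in $[50\lambda,100\lambda]$ satisfies $\hat T_1(s)\le s$, by monotonicity.
So $\hat s\le100\lambda$.

Let $s_1$ be the largest grid point with $s_1\le100\lambda$ and $T(s_1)>200\lambda$, if there is one.
By Lemma~\ref{lem:clip}(b), the variance of $\hat T_1(s_1)$ is at most $2\omega T(s_1)/L\le\lambda T(s_1)$.
By Chebyshev's inequality, $\hat T_1(s_1)>100\lambda$ with probability at least $0.98$.
Monotonicity then forces $\hat s>s_1$.

Thus, with probability at least $0.96$, both $\hat s\le100\lambda$ and $T(\hat s)\le200\lambda$.
Condition on a first half for which this holds.
Lemma~\ref{lem:clip}(d), applied to $\hat s$ and $s_*$ in increasing order, gives $V(\hat s)\lesssim\lambda+\chi^2$.
Lemma~\ref{lem:clip}(c) gives $\mu:=\|\E a_X\|^2=\|\bar u-b\|^2\lesssim\lambda+\chi^2$.

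Let $\sigma=\|C_a\|_\HS$.
The U-statistic $\hat k$ has mean $\mu$ and, by Hoeffding's decomposition, variance $\lesssim\sigma\mu/N+\sigma^2/N^2$.
Hence $\E|\hat k|\lesssim\mu+V(\hat s)$.
Also $\E\hat\sigma\le\sigma$ and $\E\hat T=T(\hat s)$.
The conditional mean of $\hat U$ is therefore $\lesssim\lambda+\chi^2$.
Markov's inequality with failure probability $0.05$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Say that $\varepsilon\ge0$ is \emph{hidden} if there is a random data distribution $Q'$ such that
\begin{equation}\label{eq:hidden}
\E\Big[\one\{D(Q')\ge\varepsilon\}\int\phi\,dQ'^{\otimes N}\Big]>\delta
\quad\text{for all }\phi:\X^N\to[0,1]\text{ with }\int\phi\,dQ^{\otimes N}\ge\tfrac12 .
\end{equation}
Let $\rho$ be the supremum of the hidden values.
If $U$ is a $\delta$-certificate, then $\phi=\Prob(U<\varepsilon\mid\XN)$ makes the left side of \eqref{eq:hidden} at most $\delta$.
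So $\Prob(U<\varepsilon)<1/2$ under $Q$ for every hidden $\varepsilon$, and $\rho\le\med U$.
It therefore suffices to prove
\begin{equation}\label{eq:goal}
\Lambda\lesssim\Gamma:=\rho+\chi^2+h .
\end{equation}
We may assume $\Gamma<\infty$.

\paragraph{Step 1: an outlier.}
Fix $x$ and let $Q'=(1-\frac h4)Q+\frac h4\delta_x$, where $\delta_x$ is a point mass.
For $\phi$ as in \eqref{eq:hidden},
\[
\int\phi\,dQ'^{\otimes N}\ge\tfrac12(1-\tfrac h4)^N\ge\tfrac12e^{-L/2}>\delta .
\]
Hence $D(Q')\le\rho$, and $|hu_x/4|_\Phi\le\sqrt\rho+\|\bar u\|$ by the triangle inequality.
By \eqref{eq:phi}, $\omega\lesssim\Gamma$, and so $s_0\lesssim\Gamma$.

\paragraph{Step 2: collapse onto random atoms.}
Fix any $s\ge s_0$.
Let $\pi\le Q$ be a measure carried by a set on which $K_x$ is bounded, with
\begin{equation}\label{eq:budget}
\int K_x^{-1}\,d\pi(x)\le\eta L/N^2,\qquad\eta=10^{-5}.
\end{equation}
We claim that
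\begin{equation}\label{eq:claim}
\int\Psi_x(K_x)\,d\pi(x)\lesssim\Gamma ,
\end{equation}
with a constant that does not depend on $s$.

Let points $x_i$ arrive during the time interval $[0,1]$ as a Poisson process with intensity $K_x\,d\pi(x)$ per unit time.
For $r\in[0,1]$, define
\[
\mu_r=Q-r\pi+\sum_{i\text{ arrived by time }r}K_{x_i}^{-1}\delta_{x_i},\qquad
Y_r=\int u_x\,d\mu_r(x)-\bar u .
\]
Then $\mu_r$ is a nonnegative measure with mean $Q$, and $Y_r$ is a centred compound Poisson process.

\emph{The mean displacement is large.}
Fix $z$, write $Y=Y_1(z)$, and let $\nu$ be its jump measure.
We have $\int|y|\,d\nu\le2+\bar u$.
The integral of $\int\Phi\,d\nu$ over $z$ is the left side of \eqref{eq:claim}, which is at most $\omega/h$.
If $\bar u\le1$, then $\E|Y|\le6$.
The Mecke equation \cite{lp}, \eqref{eq:incr} and Jensen's inequality then give
\[
\E\Phi(Y)=\int y\,\E[g(Y+y)-g(Y)]\,d\nu(y)\ge\frac1{49}\int\Phi\,d\nu .
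\]
If $\bar u>1$, let $S$ be the sum of the positive jumps.
Superadditivity of $\Phi$ on $[0,\infty)$ and conditional Jensen give
\[
\int_{y>0}\Phi\,d\nu\le\E\Phi(S)\le2\E\Phi(S-\E S)+2(3\bar u)^2\le2\E\Phi(Y)+18\bar u^2 .
\]
Negative jumps have size at most $1$, so they contribute at most $3\bar u\le3\bar u^2$.
Integrating over $z$,
\begin{equation}\label{eq:displ}
\int\Psi_x(K_x)\,d\pi(x)\lesssim\E|Y_1|_\Phi^2+\chi^2 .
\end{equation}

\emph{A likely displacement is hidden.}
Suppose that $\Prob(|Y_r|_\Phi\ge J)>1/4$ for some $r$ and some $J>\|\bar u\|+\sqrt\omega$.
We show that $\varepsilon=\frac14(J-\|\bar u\|-\sqrt\omega)^2$ is hidden.
Write $\mu=\mu_r$ and $Q'=\mu/\mu(\X)$, with $Q'=Q$ if $\mu=0$.

Draw $\XN\sim Q^{\otimes N}$ independently of $\mu$.
Mark each $X_i$ independently with probability $r\frac{d\pi}{dQ}(X_i)$, and let $\mu'=\sum_{i\text{ marked}}K_{X_i}^{-1}\delta_{X_i}$.
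Expand $\mu^{\otimes N}$, discard the terms that use a Poisson point twice, and apply the multivariate Mecke equation \cite[Theorem~4.4]{lp}.
That equation replaces a sum over distinct Poisson points by an integral against the intensity, with the integration points added to the process.
We obtain, for every $F\ge0$,
\[
\E\Big[F(\mu)\int\phi\,d\mu^{\otimes N}\Big]\ge\E\big[\phi(\XN)F(\mu+\mu')\big].
\]
Take $F(\mu)=\mu(\X)^{-N}\one\{D(\mu/\mu(\X))\ge\varepsilon\}$, with $F(0)=0$.

By \eqref{eq:budget}, $\mu(\X)$ has mean $1$ and variance at most $\eta L/N^2$, and $\E\mu'(\X)\le\eta h$.
So the event $\{|Y_r|_\Phi\ge J,\ \mu(\X)\le1+h/20\}$ has probability at least $0.24$.
It is independent of $(\XN,\mu')$, and $\E[\phi(\XN)\one\{\mu'(\X)\le h/20\}]\ge0.49$.

When both events occur, $\mu+\mu'$ has mass at most $1+h/10\le2$, and $|\int u_x\,d\mu'|_\Phi\le\sqrt\omega$ by convexity.
By the triangle inequality and \eqref{eq:phi}, the normalization of $\mu+\mu'$ then has $D\ge\varepsilon$.
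Thus $F(\mu+\mu')\ge e^{-L/10}$.
The left side of \eqref{eq:hidden} is at least $0.24\cdot0.49\,\delta^{1/10}$, which exceeds $\delta$ for $\delta\le1/20$.

Hence $\varepsilon\le\rho$.
By Step 1, there is therefore a $J\asymp\sqrt\Gamma$ with $\Prob(|Y_r|_\Phi\ge J)\le1/4$ for all $r\in[0,1]$.

\emph{From probabilities to the mean.}
We use the stopping argument of \cite{hj}.
Let $r_1$ be the first time at which $|Y_r|_\Phi$ exceeds $2J$.
On $\{r_1\le1\}$, the strong Markov property gives $|Y_1-Y_{r_1}|_\Phi<J$, and hence $|Y_1|_\Phi\ge J$, with conditional probability at least $3/4$.
So $\Prob(r_1\le1)\le1/3$.
Since $K_x\ge1/h$, every jump has $|\cdot|_\Phi$-size at most $\sqrt\omega$, and so $|Y_{r_1}|_\Phi\le2J+\sqrt\omega$.
Restarting at successive exit times gives $\Prob\big(|Y_1|_\Phi>j(2J+\sqrt\omega)\big)\le3^{-j}$ for all integers $j\ge0$.
Therefore $\E|Y_1|_\Phi^2\lesssim\Gamma$, and \eqref{eq:claim} follows from \eqref{eq:displ}.

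\emph{Bounding the tail term.}
Take $s=C_1\Gamma$, with $C_1$ large enough that $s\ge s_0$.
For an integer $j$, let $\pi$ be $\lambda Q$ restricted to $\{K_x\le j\}$, where $\lambda\le1$ is as large as \eqref{eq:budget} allows.
Suppose that $\lambda<1$, so that \eqref{eq:budget} is an equality.
By \eqref{eq:psi} and Lemma~\ref{lem:clip}(a), $\Psi_x(K_x)\ge\tau/(2K_x)$.
The left side of \eqref{eq:claim} is then at least $\eta s/2=\eta C_1\Gamma/2$, a contradiction for a large absolute $C_1$.
So $\lambda=1$.
Since $t_s(x)\le\Psi_x(K_x)$, letting $j\to\infty$ in \eqref{eq:claim} gives
\begin{equation}\label{eq:T}
s+T(s)\lesssim\Gamma .
\end{equation}
We keep this $s$ for the rest of the proof.

\paragraph{Step 3: a bounded random field.}
The second moment method usually bounds the divergence of a mixture from the null.
For small $\delta$ we need the opposite direction.

\begin{lemma}\label{lem:reverse}
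Let $w$ be a random function on $\X$ with $|w|\le1/2$ and $\int w\,dQ=0$, and let $w'$ be an independent copy.
Then
\[
\KL\Big(Q^{\otimes N}\,\Big\|\,\E\big((1+w)Q\big)^{\otimes N}\Big)\le H/2,
\qquad H=\log\E\exp\Big(5N\int ww'\,dQ\Big).
\]
\end{lemma}
\begin{proof}
Let $X_i\sim Q$ be independent, $Z_j=\E_w\prod_{i\le j}(1+w(X_i))$ and $\Delta_j=-\E\log Z_j$.
We must bound $\Delta_N$, which is finite.
Let $w_j$ be the posterior mean of $w$ given $X_1,\dots,X_j$, so that $Z_{j+1}/Z_j=1+w_j(X_{j+1})$.
Since $-y\le-\log(1+y)\le-y+y^2$ for $y\ge-1/2$,
\[
0\le\Delta_{j+1}-\Delta_j\le\E\int w_j^2\,dQ .
\]
Jensen's inequality for two independent posterior draws gives
\[
Z_j^2\,e^{4N\int w_j^2dQ}\le\E_{w,w'}\Big[e^{4N\int ww'dQ}\prod_{i\le j}(1+w(X_i))(1+w'(X_i))\Big].
\]
The expectation of the right side is at most $\E e^{(4N+j)\int ww'dQ}$.
For $j\le N$ this is at most $e^H$, by Jensen's inequality and $H\ge5N\int(\E w)^2dQ\ge0$.
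Taking logarithms and applying Jensen once more,
\[
4N\,\E\int w_j^2\,dQ\le H+2\Delta_j\le H+2\Delta_N .
\]
Summing over $0\le j<N$ gives $\Delta_N\le H/4+\Delta_N/2$.
\end{proof}

Let $G=\{\bar u\le1\}$ and $a_x^G=a_x\one_G$.
Off $G$ we have $\E|a_X|\le3\bar u$.
Splitting $k_s$ into its integrals over $G$ and over its complement, \eqref{eq:norms} gives
\begin{equation}\label{eq:split}
V(s)\le\frac{\sqrt L}N\|C_{a^G}\|_\HS+3\sqrt{s\chi^2},\qquad\|C_{a^G}\|_\op\le6 .
\end{equation}
Let $d_x$ be the projection of $a_x^G$ on a finite-dimensional subspace of $L_2(P_Z)$.
Put $\sigma=\|C_d\|_\HS$ and $W=\sqrt L\,\sigma/N$.
We show that $W\lesssim\Gamma$, uniformly in the subspace.
We may assume $W\ge\max(s,60h)$, so that $\sigma\ge60\sqrt L$.

Set $\alpha=\sqrt L/(N\sigma)$ and $v_x=\sqrt\alpha\,d_x$.
Then
\[
\|v_x\|^2\le s/W\le1,\qquad\|C_v\|_\HS=\sqrt L/N,\qquad\|C_v\|_\op\le6\alpha\le\frac1{10N},\qquad W=\alpha\sigma^2 .
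\]
For a standard Gaussian $\xi$ in the subspace, define
\[
\theta_\xi(x)=e^{\|v_x\|^2/2}\sin\langle v_x,\xi\rangle,\qquad
w_\xi=\tfrac1{30}\Big(\theta_\xi-\int\theta_\xi\,dQ\Big),\qquad Q_\xi=(1+w_\xi)Q .
\]
We have $|\theta_\xi|\le2$ and $|w_\xi|\le1/2$, and Gaussian integration by parts gives $\E[\xi\,\theta_\xi(x)]=v_x$.

\emph{The perturbation cannot be excluded.}
The function $F(\xi,\xi')=5N\int w_\xi w_{\xi'}\,dQ$ is even in $(\xi,\xi')$ and has mean zero.
It equals $N/180$ times $\E[\theta_\xi(X)\theta_{\xi'}(X)]-\E[\theta_\xi(X)\theta_{\xi'}(X')]$.
The second derivative of $\theta_\xi(x)\theta_{\xi'}(x')$ in a direction $(y,y')$ is at most $2e(\langle v_x,y\rangle^2+\langle v_{x'},y'\rangle^2)$ in absolute value.
Hence $\pm\nabla^2F\preceq\frac N{16}(C_v\oplus C_v)$, and Lemma~\ref{lem:gauss} gives $H\le14L/256\le L/5$.

Let $\phi$ be as in \eqref{eq:hidden} and $p_1=\E\int\phi\,dQ_\xi^{\otimes N}$.
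If $p_1<1/2$, data processing and Lemma~\ref{lem:reverse} give $-\frac12\log(4p_1)\le L/10$.
In either case,
\begin{equation}\label{eq:p1}
p_1\ge\tfrac14\delta^{1/5}>2\delta .
\end{equation}

\emph{The perturbation moves the aggregate posterior.}
Let $S_\xi=\E_X[\theta_\xi(X)a_X^G]$.
By Bessel's inequality for the coordinates of $\xi$,
\[
\E\|S_\xi\|^2\ge\|\E\,v_X\otimes a_X^G\|_\HS^2\ge\alpha\sigma^2=W .
\]
By \eqref{eq:split}, the squared Lipschitz constant of $\xi\mapsto S_\xi$ is at most $6e\|C_v\|_\op\le100\alpha$.
The Gaussian Poincar\'e inequality gives $(\E\|S_\xi\|)^2\ge W-100\alpha\ge\frac9{16}W$.
Gaussian concentration \cite{blm} then gives
\begin{equation}\label{eq:sep}
\Prob\big(\|S_\xi\|\le\tfrac12\sqrt W\big)\le e^{-\sigma^2/3200}\le\delta .
\end{equation}
Let $\bar u_\xi=\int u_x\,dQ_\xi(x)$.
On $G$,
\[
\tfrac1{30}S_\xi=\bar u_\xi-\Big(1-\tfrac1{30}\int\theta_\xi\,dQ\Big)\bar u-\tfrac1{30}\E[\theta_\xi(X)(u_X-a_X)] .
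\]
Also $|\bar u_\xi|\le9/2$ on $G$, so $\bar u_\xi^2\le6\Phi(\bar u_\xi)$ there.
Therefore
\[
\tfrac1{30}\|S_\xi\|\le\sqrt{6D(Q_\xi)}+2\|\bar u\|+\|b\| .
\]
By \eqref{eq:p1} and \eqref{eq:sep}, the infimum of $D(Q_\xi)$ over $\{\|S_\xi\|>\frac12\sqrt W\}$ is hidden, and so is at most $\rho$.
With Lemma~\ref{lem:clip}(c) and \eqref{eq:T}, this gives $W\lesssim\Gamma$.

Letting the subspace increase to $L_2(P_Z)$ and using \eqref{eq:split}, we get $V(s)\lesssim\Gamma$.
Together with \eqref{eq:T}, this proves \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:sqrt}}\label{app:sqrt}

Here $\bar u=0$.
Fix $z$, and let $y_i=u_{X_i}(z)/M$ and $Y=\sum_{i\le M}y_i$.
Each $y_i$ is centred and independent of $Y-y_i$, so
\[
\E\Phi(Y)=\sum_i\E\big[y_i\big(g(Y)-g(Y-y_i)\big)\big].
\]
Since $\E|Y-y_i|\le2$, \eqref{eq:incr} and Jensen's inequality place this between $\frac19M\E\Phi(y_1)$ and $2M\E\Phi(y_1)$.
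(If $\E\Phi(y_1)=\infty$, then also $\E\Phi(Y)=\infty$ by Jensen's inequality.)
Integrating over $z$ proves \eqref{eq:bias}, that is, $R(M)\asymp\bar\Psi:=\E\Psi_X(M)$.

Both inequalities of the theorem are trivial if $\omega=\infty$, so assume $\omega<\infty$.

\paragraph{Lower bound on $\Lambda$.}
For every $s\ge s_0$ we have, pointwise,
\[
u_x\,g(u_x/M)\le a_x^2/M+2u_x\,g(u_x/K_x)\one\{u_x>K_x\}.
\]
This is immediate where $u_x\le K_x$, which covers $\kappa=0$.
Where $u=u_x>K=K_x$ and $\kappa=2$, it follows from $g\le1\le2g(1)$.
For $\kappa=1$, combine
\[
\log(1+u/M)\le\log(1+u/K)+\log_+(K/M),\qquad
\log_+(K/M)\le\log(u/K)+\frac{K^2}{Mu}.
\]
Integrating gives $\bar\Psi\le\tau/M+2T(s)$.
For $M=\lceil N^2/L\rceil$ this is at most $s+2T(s)$.

\paragraph{Upper bound on $\Lambda$.}
Given $M$, take $s=s_0+2LM/N^2$ and put $a_x^0=\min(u_x,M)$.
Then $\|a_x^0\|^2\le2M\le\tau$, so $K_x\ge M$ and $T(s)\le\bar\Psi$.
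By \eqref{eq:norms} and \eqref{eq:psi}, $C_{a^0}$ has norm at most $4$ and trace at most $2M\bar\Psi$.
Hence $\|C_{a^0}\|_\HS^2\le4\tau\bar\Psi$.
The difference $d_x=a_x-a_x^0\ge0$ satisfies $\|d_x\|^2\le\tau$, $\E d_X\le1$ and $\int\E d_X\le2\bar\Psi$.
Hence $\|C_d\|_\HS^2\le2\tau\bar\Psi$.
By subadditivity, $V(s)\lesssim\sqrt{s\bar\Psi}$, and so $\Lambda\lesssim s+\bar\Psi$. \qed

\subsection{Proof of Theorem~\ref{thm:select}}\label{app:select}

(a) By Theorem~\ref{thm:valid} and a union bound, all $m$ certificates hold with probability at least $0.95$.
Apply Theorem~\ref{thm:size} to the single encoder that minimizes the right side.

(b) Let $\Lambda'$ and $\rho'$ denote the quantities defined above at confidence parameter $1/m$, for which $L'=\log m\in[L/2,L]$.
We first note that $\Lambda\lesssim\Lambda'$.
Indeed, passing from $L'$ to $L$ multiplies $s_0$ by at most $4$, by \eqref{eq:phi}.
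So if a budget $\tau$ is admissible for $L'$, then $4\tau$ is admissible for $L$, and Lemma~\ref{lem:clip}(b) and (d) bound the new values of $T$ and $V$.
By \eqref{eq:goal}, $\Lambda\lesssim\rho'+h$.
For a small constant $c$, the number $\varepsilon=c\Lambda-h$ is therefore below $\rho'$.
If $\varepsilon\le0$ there is nothing to prove.
Otherwise $\varepsilon$ is hidden at level $1/m$.

Let $\Pi$ be the law of the corresponding $Q'$, conditioned on $D(Q')\ge\varepsilon$.
Conditioning preserves \eqref{eq:hidden}.
Choose an index $j$ uniformly from $\{1,\dots,m\}$.
Give coordinate $j$ the law $Q$, draw the laws of the other coordinates independently from $\Pi$, and take their product as the data distribution.

Let $\phi(x_1,\dots,x_N)$ be the probability that the rule selects $j$, given that the sample in coordinate $j$ is $(x_1,\dots,x_N)$.
This probability averages over $j$ and the other coordinates.
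If the law of coordinate $j$ were also drawn from $\Pi$, then $j$ would be independent of the data.
Hence $\E_{Q'\sim\Pi}\int\phi\,dQ'^{\otimes N}=1/m$, and \eqref{eq:hidden} forces $\int\phi\,dQ^{\otimes N}<1/2$.

On average, the rule therefore selects a coordinate other than $j$ with probability greater than $1/2$.
The same holds for some fixed choice of $j$ and of the coordinate laws, and every coordinate other than $j$ has $D\ge\varepsilon$. \qed

\end{document}
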